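# Sharp uniform consistency of Pareto depth of growing order

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The available consistency theorem for the Pareto depth of order $m$ is weak, pointwise and restricted to fixed $m$. This paper determines the worst-case uniform error in terms of both $m$ and the sample size $n$, in dimension $d\ge2$. With known medians, the minimax rate over all distributions is $\min\{1,\sqrt{dm\log(2m)/n}\}$. With unknown medians, and marginal densities that are bounded above and bounded below near the medians, it is $\min\{1,m^2/\sqrt n\}$. If the joint density also lies under a fixed envelope with quadratic decay in each coordinate, the plug-in depth is consistent uniformly over the class exactly when $m=o(n)$. For densities on a cube that are bounded away from zero and infinity, and $m\le n$, the minimax rate is found up to a power of $\log(2m)$. No continuity of the density is required.

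## 1. Introduction

Depth functions order multivariate or functional observations from the most typical to the least typical. Helander, Van Bever, Rantala and Ilmonen [1] proposed to summarize a curve by $d$ statistics of interest and to peel the resulting vectors into Pareto level sets, according to their componentwise distances to the medians. The population depth $PD_m(s,P)$ is the expected depth of $s$ among $m$ independent draws from $P$.

Their consistency result [1, Theorem 5.1] states that $PD_m(s,P_n)\to PD_m(s,P)$ in probability, for fixed $s$ and $m$. It leaves three questions open. Ranking and classification use the depth at data-dependent points, which calls for uniformity in $s$. The depth computed in practice is approached only as $m\to\infty$ [1, Theorem 3.1], so the order should be allowed to grow. Finally, the proof treats the depth as an average with a fixed kernel, whereas estimating the medians from the sample changes the ordering itself.

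Related work falls into two groups. The first concerns U-statistics of growing order, for which Gaussian approximations [2] and uniform deviation inequalities [3] are available. Such results control fluctuations around the mean. The second concerns longest chains of random points [4]. Calder, Esedoğlu and Hero [5] obtained a Hamilton–Jacobi limit for Pareto ranks under a continuity assumption on the density. Cook and Calder [6] gave rates for positive Lipschitz or $C^2$ densities. Basdevant and Gerin [7] studied chains with prescribed gaps for homogeneous Poisson points in the plane. In these works the partial order is given in advance.

This paper answers the three questions with upper and lower bounds. For fixed $d$, the worst-case uniform error of the empirical depth tends to zero exactly when

- $m=o(n/\log n)$, if the medians are known and $P$ is arbitrary;
- $m=o(n^{1/4})$, if the medians are estimated and only the marginals are assumed regular;
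- $m=o(n)$, if the medians are estimated, the marginals are regular and the joint density is suitably bounded.

The main new tool is a stability estimate for longest chains when the centre of the ordering moves. It rests on the following fact: for a density bounded above and below on a box, the links of all nearly longest chains, counting one link per starting point, have only polylogarithmic expected total length.

Section 2 sets out the framework and the classes of distributions. Section 3 recalls the depth and describes its sample versions. Section 4 states the results, and Section 5 lists what remains open. All proofs are deferred to the Appendix.

## 2. General framework

Let $X_1,\dots,X_n$ be i.i.d. random elements of a Hilbert space $\mathcal H$, and let $T:\mathcal H\to\mathbb R^d$, $d\ge2$, be a fixed measurable vector of statistics of interest. The vectors $T_i=T(X_i)$ have law $P$ and empirical law $P_n$. Write $\mu=\mathrm{med}(P)$ and $\hat\mu=\mathrm{med}(P_n)$ for the componentwise medians. As in [1], a median interval is replaced by its midpoint. The maximum norm of a vector is $|\cdot|_\infty$, and $\|\cdot\|$ is the supremum norm over $s\in\mathbb R^d$.

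Three nested classes of laws are used, for $K\ge1$.

(i) $P\in\mathcal M_K$ if, for each $l$, the $l$th marginal has a density that is at most $K$ everywhere and at least $1/K$ on $[\mu_l-1/K,\mu_l+1/K]$.

(ii) $P\in\mathcal B_K$ if $P\in\mathcal M_K$ and $P$ has a density $p(t)\le K\prod_l(1+|t_l-\mu_l|)^{-2}$.

(iii) $P\in\mathcal C_K$ if $P\in\mathcal B_K$, $P$ is supported on $[-1,1]^d$, and $p\ge1/K$ there.

Every nondegenerate Gaussian law lies in some $\mathcal B_K$. Every measurable density on the cube that is bounded away from zero and infinity lies in some $\mathcal C_K$.

## 3. Pareto depth and its sample versions

For a centre $\theta\in\mathbb R^d$, put $f_\theta(t)=(|t_l-\theta_l|)_{l\le d}$. Say that $t$ *precedes* $t'$ if $f_\theta(t)\le f_\theta(t')$ componentwise and $f_\theta(t)\ne f_\theta(t')$. A *chain* is a sequence in which each point precedes the next. A *link* is a pair of consecutive points of a chain.

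For a finite sample $S$, let $L_\theta(S)$ be the number of points in a longest chain. Let $R_{s,\theta}(S)$ be the same quantity for the points of $S$ that precede $s$. By induction, a point belongs to the $j$th Pareto level set exactly when the longest chain ending at it has $j$ points. Hence $L_\theta$ is the number of level sets and $R_{s,\theta}$ is the Pareto rank of [1].

**Definition 3.1:** Let $S$ consist of $m$ independent draws from $P$. Set
$$h_{s,\theta}=1-\frac{R_{s,\theta}}{L_\theta},\qquad D_m(s,\theta,P)=E\,h_{s,\theta}(S).$$
The Pareto depth of order $m$ is $PD_m(s,P)=D_m(s,\mathrm{med}(P),P)$.

This is the centring used in the proof of [1, Theorem 5.2]. The definition in [1] can also be read with the medians recomputed from $S$. That version is covered by Theorem 4.1 below and is denoted by
$$PD_m^*(s,P)=E\,h_{s,\mathrm{med}(S)}(S).$$

**Definition 3.2:** For $k\le n$, let $U_k(s,\theta)$ be the average of $h_{s,\theta}$ over all subsamples of $T_1,\dots,T_n$ of size $k$, taken without replacement. The *known-centre*, *plug-in* and *subsampled* depths are, respectively,
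$$D_m(s,\mu,P_n),\qquad PD_m(s,P_n)=D_m(s,\hat\mu,P_n),\qquad U_m(s,\hat\mu).$$

Note that $U_n(\cdot,\hat\mu)$ is the sample depth $PD_{(n)}$ used in the applications of [1].

The plug-in depth is not consistent for every $P$. If $P$ is uniform on the two points $\pm(1,\dots,1)$, then $PD_1(0,P)=1$, while $PD_1(0,P_n)\le1/2$ for every odd $n$. Some assumption on $P$ is therefore needed once the medians are estimated.

For a class $\mathcal P$, the plug-in risk and the minimax risk are
$$\mathcal E_{m,n}(\mathcal P)=\sup_{P\in\mathcal P}E\|PD_m(\cdot,P_n)-PD_m(\cdot,P)\|,\qquad \mathcal E^{\min}_{m,n}(\mathcal P)=\inf_{\hat D}\sup_{P\in\mathcal P}E\|\hat D-PD_m(\cdot,P)\|,$$
where $\hat D$ ranges over all estimators based on $T_1,\dots,T_n$.

## 4. Properties

The first theorem needs no assumption on $P$.

**Theorem 4.1:** *Let $\varepsilon_{m,n}=\min\{1,\sqrt{dm\log(2m)/n}\}$. There are absolute constants $c,C,m_0>0$ with the following properties.*

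(i) *For all $P$, $m$, $n$ and $x>0$, with probability at least $1-e^{-x}$,*
$$\|D_m(\cdot,\mu,P_n)-PD_m(\cdot,P)\|\le C\varepsilon_{m,n}+\sqrt{mx/n}.$$

(ii) *The same bound holds for $\|PD^*_m(\cdot,P_n)-PD^*_m(\cdot,P)\|$, with $C$ replaced by a constant depending on $d$.*

(iii) *For all $m,n$, $\ \mathcal E^{\min}_{m,n}(\{P:\mathrm{med}(P)=0\})\ge c\,\varepsilon_{m,n}$. For $m\ge m_0$, the same lower bound holds for estimating $PD^*_m$.*

By the Borel–Cantelli lemma, the errors in (i) and (ii) tend to zero almost surely whenever $m=o(n/\log n)$. By (iii), no estimator is consistent uniformly in $P$ beyond this range.

Estimating the medians changes the rate. From now on, $K\ge K_0$, where $K_0$ is a sufficiently large constant depending on $d$. The constants $c,C>0$ depend only on $d$ and $K$, and the exponent $A$ depends only on $d$.

**Theorem 4.2:**

(i) *If $P$ has atomless marginals with unique medians, then $\|PD_m(\cdot,P_n)-PD_m(\cdot,P)\|\to0$ almost surely, for every fixed $m$.*

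(ii) *For all $m,n$,*
$$c\min\Big\{1,\frac{m^2}{\sqrt n}\Big\}\le\mathcal E^{\min}_{m,n}(\mathcal M_K)\le\mathcal E_{m,n}(\mathcal M_K)\le C\min\Big\{1,\frac{m^2}{\sqrt n}\Big\}.$$

The lower bound comes from statistics of interest that are functionally dependent. A bounded joint density rules this out and allows much larger orders. Define
$$\psi(x)=\min\{x,x^{1/(d-1)}\},\qquad \rho_{m,n}=m^{-1/d}\psi(m/\sqrt n)=\begin{cases}m^{1-1/d}/\sqrt n,&m\le\sqrt n,\\ (m^{1/d}/\sqrt n)^{1/(d-1)},&m\ge\sqrt n.\end{cases}$$
For $d=2$, this is $\rho_{m,n}=\sqrt{m/n}$.

**Theorem 4.3:**

(i) *For a sequence $m_n$, $\ \mathcal E_{m_n,n}(\mathcal B_K)\to0$ if and only if $m_n=o(n)$. The same is true for $\mathcal C_K$.*

(ii) *For $m\le n$,*
$$c\rho_{m,n}\le\mathcal E^{\min}_{m,n}(\mathcal C_K)\le\sup_{P\in\mathcal C_K}E\|U_m(\cdot,\hat\mu)-PD_m(\cdot,P)\|\le C\rho_{m,n}\log^A(2m).$$

(iii) *For $m\le n$,*
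$$\frac{c\,(\rho_{m,n}+m/n)}{\log^A(2m)}\le\mathcal E_{m,n}(\mathcal C_K)\le C\rho_{m,n}\log^A(2m)+\frac mn.$$

The case $m=n$ of (ii) concerns the sample depth itself. For $d\ge3$, $PD_{(n)}$ estimates $PD_n(\cdot,P)$ over $\mathcal C_K$ at the optimal rate $n^{-(d-2)/(2d(d-1))}$, up to logarithms. For $d=2$, no estimator of $PD_n(\cdot,P)$ is consistent uniformly over $\mathcal C_K$.

The functional Pareto depth of [1] with parameter $\lambda=0$ is $x\mapsto PD_m(T(x),P)$. All the upper bounds above therefore hold for it uniformly over $x\in\mathcal H$, under the stated assumptions on the law $P$ of $T(X_1)$.

## 5. Final comments

The lower bounds and thresholds are worst-case statements over the given classes, and an individual smooth law may behave better. Theorem 4.3(ii) and (iii) leave a logarithmic gap, although the threshold in Theorem 4.3(i) is exact. The minimax rate over $\mathcal C_K$ for $d\ge3$ and $m>n$ is not determined here. The refined depths of [1] with $\lambda>0$ are not treated.

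## Appendix. Proofs

Write $D_k(s,\theta)=D_k(s,\theta,P)$, $\bar R=ER$ and $\bar L=EL$. All suprema are of jointly Borel functions over Euclidean parameters, so they are universally measurable.

Let $\kappa$ be the number of distinct values among $m$ independent uniform draws from $\{1,\dots,n\}$. Repeating a point changes neither $R$ nor $L$, so
$$D_m(s,\theta,P_n)=\sum_k\Pr(\kappa=k)\,U_k(s,\theta).\tag{A1}$$
Since $|x-\theta|^2-|y-\theta|^2=(x-y)(x+y-2\theta)$, the value of $h_{s,\theta}$ at a given sample $(t_i)$ depends on $(s,\theta)$ only through the signs of
$$t_{il}+t_{jl}-2\theta_l\ \ (i<j),\qquad t_{il}+s_l-2\theta_l,\qquad t_{il}-s_l.\tag{A2}$$

**Lemma A.1:** *For all $P$, $s$ and $\theta$:*

(a) *$|D_j-D_k|\le2|j-k|/\max(j,k)$ and $|ED_\kappa-D_m|\le m/n$.*

(b) *For a sample of size $k$, $\ |D_k-(1-\bar R/\bar L)|\le2/\bar L$ and $\Pr(L\le\bar L/2)\le e^{-\bar L/8}$. Moreover, $\log Ee^{u(h-Eh)}\le Cu^2/\bar L$ for all real $u$.*

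**Proof:** If $0\le R'\le L'$ and $L,L'>0$, then
$$\frac RL-\frac{R'}{L'}=\frac{(R-R')-(R'/L')(L-L')}{L},\qquad\Big|\frac RL-\frac{R'}{L'}\Big|\le\frac{|R-R'|+|L-L'|}{L}.\tag{A3}$$
Deleting one point lowers $R$ by at most one, and it can do so only for points of a fixed longest chain. Thus the decrements sum to at most $R$, that is, $R$ is *self-bounding*. The same holds for $L$.

(a) Summing the identity in (A3) over the $k$ possible deletions gives a number in $[-1,1]$. Hence $|D_k-D_{k-1}|\le1/k$. This proves the first claim when $\min(j,k)\ge\max(j,k)/2$, and the claim is trivial otherwise. The second follows from $E(m-\kappa)\le\binom m2/n$.

(b) A self-bounding function $Z$ of independent variables satisfies [8, Corollary 3.7 and Theorem 6.12]
$$\mathrm{Var}\,Z\le EZ,\qquad\Pr(Z\ge EZ+t)\le e^{-t^2/(2EZ+2t/3)},\qquad\Pr(Z\le EZ-t)\le e^{-t^2/(2EZ)}.$$
This gives the lower tail of $L$. By (A3), $|R/L-\bar R/\bar L|\le(|R-\bar R|+|L-\bar L|)/\bar L$. The left side is at most one, so it exceeds any $t>0$ with probability at most $4e^{-\bar Lt^2/10}$. The sub-Gaussian bound follows. The same inequality gives $\mathrm{Var}(R/L)\le4/\bar L$, whence $|\bar R-\bar L\,E(R/L)|=|\mathrm{Cov}(R/L,L)|\le2$. ∎

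The next lemma combines Hoeffding's blocking device [9] with a standard entropy bound.

**Lemma A.2:** *Let $k\le n$, fix $\theta$, and put $Z=\|U_k(\cdot,\theta)-D_k(\cdot,\theta)\|$. For all $P$ and $u>0$,*
$$Ee^{uZ}\le\exp\big(Cu\sqrt{dk\log(2k)/n}+u^2k/(4n)\big),$$
*with $C$ absolute. With $C$ depending on $d$, the bound also holds if the supremum is over $(s,\theta)$. It holds as well if $\theta$ is a measurable function of the ordered $k$-tuple at which $h$ is evaluated, and $U_k$ averages over ordered tuples.*

**Proof:** Let $N=\lfloor n/k\rfloor\ge n/(2k)$. The statistic $U_k$ is an average, over permutations of the sample, of means over $N$ disjoint blocks of size $k$. By convexity, it is enough to treat one such mean.

For a class of $[0,1]$-valued functions of VC-subgraph dimension at most $V$, the expected uniform deviation is at most $C\sqrt{V/N}$ [10, Theorems 2.6.7 and 2.14.1]. The bounded differences inequality contributes the factor $e^{u^2/(8N)}$. It remains to bound $V$. If $V$ blocks are shattered, the kernels take at least $2^V$ distinct vectors of values on them.

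For fixed $\theta$, that vector is determined by which of the $Vk$ points precede $s$. The sets $\{t:t\text{ precedes }s\}$ cannot shatter $d+2$ points. Indeed, shattered points have distinct images under $f_\theta$. A set that contains a maximizer of each coordinate of $f_\theta$ can then omit only a point with image $f_\theta(s)$, so it omits at most one. Sauer's lemma gives $2^V\le(eVk/(d+1))^{d+1}$ when $V\ge d+1$. Hence $V\le Cd\log(2k)$.

When $\theta$ varies, the signs (A2) are determined by an arrangement of $O((Vk)^2)$ lines in each plane $(s_l,\theta_l)$. When $\theta$ is a function of the block, they are determined by the position of each $s_l$ among $2Vk$ numbers. In both cases $2^V\le(CVk)^{4d}$, so $V\le C_d\log(2k)$. ∎

**Proof of Theorem 4.1:** In (i) and (ii) we may assume $m\le n$.

(i) By (A1), convexity, Lemma A.2 and Chernoff's bound,
$$\|D_m(\cdot,\mu,P_n)-ED_\kappa(\cdot,\mu)\|\le C\varepsilon_{m,n}+\sqrt{mx/n}$$
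with probability at least $1-e^{-x}$. The bias is at most $m/n\le C\varepsilon_{m,n}$ by Lemma A.1(a).

(ii) Let $\pi(1),\dots,\pi(m)$ be independent and uniform on $\{1,\dots,n\}$, and put $S_i=T_{\pi(i)}$. Let $S'$ be an i.i.d. sample of size $m$ from $P$, and write $h^*(S)=h_{s,\mathrm{med}(S)}(S)$.

Conditioning on the pattern of coincidences in $\pi$ writes $PD^*_m(s,P_n)$ as a mixture of statistics of the last type in Lemma A.2. Its fluctuation is therefore bounded as in (i). It remains to prove
$$|Eh^*(S)-Eh^*(S')|\le C_d\,m/n,\tag{A4}$$
and for this we may take $n$ large. We reduce the problem to a finite alphabet, where a bound in the spirit of [11] applies.

For each coordinate, call *pivots* the first indices at which the lower and the upper central order statistics are attained. Comparison with these two values in each coordinate splits $\mathbb R^d$ into at most $q=5^d$ cells. Let $\Sigma(S)$ record the list $I$ of pivots, the points $S_I$, and the cell of every other point. Then $\Sigma(S)$ determines $\mathrm{med}(S)$. Moreover, whether a given list $I$ is the list of pivots depends only on $S_I$ and on the cells, defined from $S_I$, of the other points.

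Fix a list $I$ with $b\le2d$ distinct entries. With probability at least $1-2dm/n$, each $\pi(i)$, $i\in I$, occurs only once in $\pi$. Given this, $S_I$ has law $P^b$, and the other points are drawn with replacement from $n'=n-b$ i.i.d. points independent of $S_I$.

Given $S_I$, let $p_\gamma$ be the mass of cell $\gamma$, and let $n_\gamma$ be the number of those $n'$ points in it. Consider a sequence of cells that visits $u$ different cells, with counts $N_\gamma\ge1$. Its probability is $E\prod_\gamma(n_\gamma/n')^{N_\gamma}$. With $(\xi_\gamma)$ multinomial with $n'-u$ trials and the same cell masses,
$$E\prod_\gamma n_\gamma^{N_\gamma}=\frac{n'!}{(n'-u)!}\prod_\gamma p_\gamma\;E\prod_\gamma(1+\xi_\gamma)^{N_\gamma-1}\ge\prod_\gamma\big((n'-u+1)p_\gamma\big)^{N_\gamma}.$$
The inequality uses Jensen's inequality and
$$E\log(1+\xi_\gamma)\ge-\log E(1+\xi_\gamma)^{-1}\ge\log\big((n'-u+1)p_\gamma\big).$$
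So the sequence has probability at least $(1-q/n')^m\prod p_\gamma^{N_\gamma}$. Let $\mathcal A$ be the event that $\pi(i)$ occurs only once for every pivot $i$. Summing over $I$ gives
$$\Pr(\mathcal A,\ \Sigma(S)\in\cdot\,)\ge(1-C_dm/n)\Pr(\Sigma(S')\in\cdot\,).\tag{A5}$$

On $\mathcal A$, given $\pi$ and $\Sigma(S)$, the non-pivot points with distinct values of $\pi$ are independent, each with law $P$ conditioned on its cell. Form $\tilde S$ by replacing every repetition of an earlier draw with a fresh point from that conditional law. Off $\mathcal A$, put $\tilde S=S$. Then $\Sigma(\tilde S)=\Sigma(S)$, and by (A5) the laws of $\tilde S$ and $S'$ are within $C_dm/n$ in total variation.

On $\mathcal A$, the set of points of $S$ arises from $\tilde S$ by deleting, say, $j_\gamma$ of the $N_\gamma$ exchangeable non-pivot points in each cell. The medians agree. By exchangeability, a longest chain loses on average at most a fraction $\max_\gamma j_\gamma/N_\gamma$ of its points. So (A3) yields
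$$E|h^*(S)-h^*(\tilde S)|\le2E\,1_{\mathcal A}\sum_\gamma\frac{j_\gamma}{N_\gamma}\le2(2d+1)\sum_{i=1}^mE\frac{1\{\pi(i)\in\Pi_i\}}{N_i'}.$$
Here $\Pi_i=\{\pi(j):j\ne i\}$, and $N'_i$ counts all draws in the cell of $S_i$, pivots included.

Condition on the data and on $\pi(j)$, $j\ne i$. If $\pi(i)\in\Pi_i$, the central order statistics of $S$ lie among at most three fixed order statistics of the other draws in each coordinate. These define at most $7^d$ finer cells, which do not depend on $\pi(i)$. For $\pi(i)=a\in\Pi_i$, the count $N_i'$ is at least the number of $a'\in\Pi_i$ with $T_{a'}$ in the finer cell of $T_a$. Summing over $a$ shows that each expectation on the right is at most $7^d/n$. This proves (A4).

(iii) Put $b=\lfloor d/2\rfloor$, $M=64m$ and $\varepsilon=\varepsilon_{m,n}$. For $j\le b$ and $i\le M$, let $z_{ji}$ have coordinates $2j-1,2j$ equal to $i,M+1-i$, and all other coordinates zero. At centre $0$ these points are pairwise incomparable.

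For $w\in\{1,\dots,M\}^b$, let $Q_w$ give mass $(1+\varepsilon)/(bM)$ to each $z_{jw_j}$, and mass $(1-\varepsilon/(M-1))/(bM)$ to every other $z_{ji}$. The law $P_w=\frac34\delta_0+\frac14Q_w$ has median $0$.

Let $s_w$ have coordinates $2j-1,2j$ equal to $w_j+\frac12,\ M+\frac32-w_j$ for each $j$, with last coordinate zero if $d$ is odd. The atoms preceding $s_w$ are $0$ and the $z_{jw_j}$. If $\alpha$ is the $P_{w'}$-mass of the latter, then
$$PD_m(s_w,P_{w'})=\tfrac12\big[(1-\alpha)^m+(\tfrac14-\alpha)^m-(\tfrac34)^m\big].$$
Always $\alpha\le1/(2M)$. If $w$ and $w'$ differ in at least $b/2$ places, the values of $\alpha$ under $P_w$ and $P_{w'}$ differ by at least $\varepsilon/(8M)$. The two depths at $s_w$ then differ by at least $c\varepsilon$.

A maximal family $\mathcal W$ of words with this pairwise separation has
$$|\mathcal W|\ge M^b/(2^bM^{b/2})=(16m)^{b/2}\ge4.$$
The $\chi^2$-divergence of $P_w$ from the law with $\varepsilon=0$ is $\varepsilon^2/(4(M-1))$. The Kullback–Leibler divergence for $n$ observations is therefore at most $\frac14\log|\mathcal W|$. By Fano's inequality [12], every procedure for identifying $w$ has worst-case error probability at least $1/4$. This proves the bound for $PD_m$.

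Finally, $\mathrm{med}(S)=0$ unless at least $m/2$ draws are nonzero, which has probability at most $e^{-m/8}$. Given which draws are nonzero, the laws of $S$ under $P_w$ and $P_{w'}$ are within $2m\varepsilon/M\le\varepsilon$ in total variation. So passing to $PD^*_m$ changes the separation by at most $2\varepsilon e^{-m/8}$, which is at most $c\varepsilon/2$ for $m\ge m_0$. ∎

**Proof of Theorem 4.2:** *Upper bounds.* We may assume $m\le n$. By (A1) and Lemma A.1(a),
$$\|PD_m(\cdot,P_n)-PD_m(\cdot,P)\|\le\sum_k\Pr(\kappa=k)\|U_k(\cdot,\hat\mu)-D_k(\cdot,\hat\mu)\|+\frac mn+\|D_m(\cdot,\hat\mu)-D_m(\cdot,\mu)\|.\tag{A6}$$
By Lemma A.2, the sum has mean at most $C\sqrt{m\log(2m)/n}$, and it tends to zero almost surely for fixed $m$.

Let $\omega_l(x)$ be the largest mass that the $l$th marginal gives to a closed interval of length $x$. In each coordinate, at most $m^2$ of the signs (A2) involve $\theta$. Hence
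$$\|D_m(\cdot,\theta)-D_m(\cdot,\mu)\|\le m^2\sum_l\omega_l(2|\theta_l-\mu_l|).\tag{A7}$$
In (i), $\hat\mu\to\mu$ almost surely and $\omega_l(0+)=0$, which gives the claim.

On $\mathcal M_K$, we have $\omega_l(x)\le Kx$. Hoeffding's inequality gives
$$\Pr(|\hat\mu-\mu|_\infty>t)\le2de^{-2nt^2/K^2},\qquad0<t\le1/K.\tag{A8}$$
Together with (A6) and (A7), these give the upper bound in (ii).

*Lower bound.* Let $q_u$ be the density equal to $1/(2(1+u))$ on $[-1,u]$ and to $1/(2(1-u))$ on $(u,1]$. Its median is $u$, and $\chi^2(q_u,q_0)=u^2/(1-u^2)$. We use Le Cam's two-point bound [12]: if two laws have $\chi^2$-divergence at most $1/(2n)$, the minimax risk is at least a quarter of the distance between their depths.

Let $P_u$ be the law of $(Y,\sigma(1-|Y|),\dots,\sigma(1-|Y|))$, where $Y\sim q_u$ and $\sigma$ is an independent uniform sign. Take $\delta=c_1\min(n^{-1/2},m^{-2})$ with $c_1$ small. Then $P_0,P_\delta\in\mathcal M_K$, and $\mathrm{med}(P_u)=(u,0,\dots,0)$. Let $s=(\frac12,2,\dots,2)$.

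Under $P_0$ no two points are comparable, so $PD_m(s,P_0)=2^{-m}$.

Under $P_\delta$, a point precedes $s$ with probability $(\frac12-\delta)/(1-\delta^2)\in[\frac14,\frac{1-\delta}2]$. Thus $\Pr(h=1)\ge2^{-m}(1+\delta)$. Two points can be comparable only if $||Y_1|-|Y_2||\le2\delta$. If $\frac12<-Y_2<Y_1<-Y_2+2\delta$, they are comparable and neither precedes $s$. This last event has probability at least $c\delta$.

Suppose $m\ge3$ and condition on such a pair. A third point precedes $s$ with probability at least $1/4$, while some other pair is comparable with probability at most $Cm^2\delta\le1/8$. So, with conditional probability at least $1/8$, the pair is the only comparable one, $R=1$ and $L=2$. These events are disjoint for different pairs, so $\Pr(h=\frac12)\ge cm^2\delta$.

For every $m$, therefore, $PD_m(s,P_\delta)-PD_m(s,P_0)\ge cm^2\delta$. The two-point bound completes the proof. ∎

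Theorem 4.3 needs four more lemmas. Call a centre *admissible* if $|\theta-\mu|_\infty\le1/K$. For $P\in\mathcal B_K$ and admissible $\theta$, the density of $f_\theta(T_1)$ is at most $C\prod(1+y_l)^{-2}$. Applying the increasing, 1-Lipschitz map $y\mapsto y/(1+y)$ to each coordinate turns it into a density on $[0,1]^d$ bounded by some $C_0=C_0(d,K)$. Null events, such as ties at a fixed centre, are ignored below.

**Lemma A.3:** *Let $P\in\mathcal B_K$. For samples of size $k$ and admissible centres, $ck^{1/d}\le\bar L\le Ck^{1/d}$. For $k\le n$,*
$$E\sup_{\theta\text{ admissible}}\|U_k(\cdot,\theta)-D_k(\cdot,\theta)\|\le C\min\big\{\sqrt{k\log(2k)/n},\ n^{-1/(2d)}\sqrt{\log(2n)}\big\}.$$

**Proof:** The upper bound on $\bar L$ follows from $\Pr(L\ge j)\le(C_0k)^j/(j!)^d$.

For the lower bound, divide $[0,1]^d$ into $M^d$ cubes, with $M=\lceil k^{1/d}\rceil$. The cubes of mass at least $1/(2M^d)$ carry at least half the mass, so there are at least $M^d/(2C_0)$ of them. The grid splits into at most $dM^{d-1}$ diagonals in the direction $(1,\dots,1)$. Some diagonal thus has at least $cM$ such cubes, and each is occupied with probability at least $c$. The occupied cubes give a chain.

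The first term in the minimum comes from Lemma A.2. It implies the second when $k\le\sqrt n$. So let $k>\sqrt n$, assume $\mu=0$, and put $\gamma=n^{-5}$. Outside an event of probability $C/n$, all $|T_{il}|\le n^2$, and for each $l$ the sums $T_{il}+T_{jl}$, $i\le j$, are more than $12\gamma$ apart. Work on this good event.

Truncating the coordinates of $s$ at $\pm(n^2+3)$ leaves $U_k$ unchanged, and it changes $D_k$ by at most $C/n$. Take a $\gamma$-net of the remaining pairs $(s,\theta)$, with at most $(2n)^C$ elements.

Moving $(s,\theta)$ to a nearest net point $(s',\theta')$ changes at most one sign of each type in (A2) per coordinate. After deleting at most $3d$ points, all signs agree. By (A3), on every subsample,
$$|h_{s,\theta}-h_{s',\theta'}|\le6d/L_{\theta'}\le Ck^{-1/d}+6d\,1\{L_{\theta'}<ck^{1/d}\}.$$
By Lemma A.1(b), the indicators, summed over the net, have mean at most $(2n)^Ce^{-ck^{1/d}}\le C/n$. Restricting to the net therefore costs at most $Ck^{-1/d}$ in expectation for $U_k$. Taking expectations in the last display gives the same bound for $D_k$.

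At a net point, Lemma A.1(b) and blocking show that $U_k-D_k$ is sub-Gaussian with variance proxy $Ck^{1-1/d}/n$. The expected maximum over the net is at most $C\sqrt{k^{1-1/d}\log(2n)/n}$. Since $\sqrt n<k\le n$, both contributions are at most $Cn^{-1/(2d)}\sqrt{\log(2n)}$. ∎

The first part of the proof has the following consequence. Draw a binomial number of points, with mean $x$, from a product of atomless laws. Their longest componentwise increasing chain has expected length
$$\text{at most }C_dx^{1/d}\ \text{ for all }x,\qquad\text{and at least }c_dx^{1/d}\ \text{ for }x\ge1.\tag{A9}$$
Indeed, one may take the marginals to be uniform, and then use the Jensen and Paley–Zygmund inequalities.

The next lemma is the main step. Its last part is a local modification argument, a device familiar from first-passage percolation [13].

Let $Y_1,Y_2,\dots$ be i.i.d., with a density lying between $1/K'$ and $K'$ on a box $B=[0,a]\subset[0,2]^d$. Consider componentwise increasing chains among those of $Y_1,\dots,Y_k$ that lie in $B$. Call a chain *nearly longest* if it is at most one point shorter than a longest one. The *successor* of a point of a chain is the next point, or $a$ if there is none. Let $g(x)$ be the largest $|\cdot|_\infty$-distance from $x$ to its successor, over all nearly longest chains through $x$. Put $g(x)=0$ if there is no such chain.

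**Lemma A.4:** *$E\sum_{i\le k}g(Y_i)\le C\log^A(2k)$, where $C=C(d,K')$ and $A=A(d)$.*

**Proof:** We may take $k$ large. Boxes are axis-parallel, $|Q|$ denotes volume, and diameters are in the maximum norm. The box of a link $(x,y)$ is $[x,y]$. With $C_1$ a large constant, put
$$J=\lceil C_1\log k\rceil,\qquad\Lambda=(J+2)^dJ,\qquad\eta=(2edK'\Lambda)^{-d}.$$

*Step 1: a good event.* With probability at least $1-C/k$, every box $Q\subset B$ has the following properties.

(G1) $Q$ contains at most $C(k|Q|+J)$ sample points.

(G2) If $|Q|\ge J/k$, its interior contains a sample point.

(G3) If $|Q|\le\Lambda/k$, every chain of $J+1$ points in $Q$ has a link whose box has volume at least $\eta/k$.

To see this, divide each side of $B$ into $k$ equal parts. There are at most $(k+1)^{2d}$ grid boxes, and they approximate any box from inside and outside up to volume $C/k$. Chernoff and union bounds then give (G1) and (G2).

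For (G3), fix a grid box with $|Q|\le2\Lambda/k$, and fix $x\in Q$. Suppose $y\in Q$, $y\ge x$ and $|[x,y]|<\eta/k$. Then some side of $[x,y]$ is less than $(\eta/(k|Q|))^{1/d}$ times the corresponding side of $Q$. Such $y$ fill a volume at most $2d\Lambda\eta^{1/d}/k$. The expected number of chains in $Q$ violating (G3) is thus at most $k(2dK'\Lambda\eta^{1/d})^J=ke^{-J}$, and a union bound applies.

Since $\sum g(Y_i)\le2k$, the bad event contributes at most a constant.

*Step 2: reduction to dyadic boxes.* Work on the good event. Extend a nearly longest chain by the endpoints $0$ and $a$. If two of its vertices have at most $J$ points between them, they span a box of volume less than $\Lambda/k$. Otherwise, by (G2), each of the $J+2$ equal diagonal sub-boxes contains a point. Substituting these points would give a chain longer than a longest one.

If some nearly longest chain has at most $J$ points, it follows that $|B|<\Lambda/k$, and (G1) gives $\sum g(Y_i)\le C\Lambda$. Assume now that there is no such chain.

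Let $v$ be the power of two with $v\le4^{-d}\eta/k<2v$. Let $\mathcal Q$ be the family of products of dyadic intervals that lie in $B$ and have volume $v$. Call $Q\in\mathcal Q$ *available* if it lies in the box of a link of some nearly longest chain.

Take $x$ with $g(x)>0$, together with a chain and a successor $z$ attaining $g(x)$. Choose $J+1$ consecutive points of the chain that include $x$, and also $z$ if $z\ne a$. Together with $z$, they span a box $Q'$ of volume at most $\Lambda/k$. By (G3), one of their links has a box of volume at least $\eta/k$. Every interval contains a dyadic interval of at least a quarter of its length, so this box contains an available $Q$.

Put $\Theta=\Lambda/(kv)$. Since $Q\subset Q'$, each side of $Q'$ is at most $\Theta$ times the corresponding side of $Q$. Hence $g(x)\le\Theta\,\mathrm{diam}\,Q$, and $x$ lies in the concentric dilate of $Q$ by the factor $2\Theta$. By (G1), that dilate contains at most $C(\Theta^d+J)$ sample points of $B$. Also by (G1), $Q$ itself contains at most $J'=\lceil C(1+J)\rceil$ points.

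Let $E_Q$ be the event that $Q$ is available and contains at most $J'$ points. We have shown that
$$E\sum_{i\le k}g(Y_i)\le C\Lambda+C\Theta(\Theta^d+J)\sum_{Q\in\mathcal Q}\mathrm{diam}(Q)\Pr(E_Q).\tag{A10}$$

*Step 3: inserting three points.* Divide each side of $Q$ into five equal parts, and let $Q_1,Q_2,Q_3$ be the first, third and fifth diagonal sub-boxes. Consider now $k+3$ points. For an ordered triple $\iota=(i_1,i_2,i_3)$ of distinct indices, let $F_{Q,\iota}$ be the event that $Y_{i_j}\in Q_j$ for $j=1,2,3$ and that $E_Q$ holds for the other $k$ points.

By independence, $\Pr(F_{Q,\iota})\ge(5^{-d}v/K')^3\Pr(E_Q)$. On each of these events $Q$ holds at most $J'+3$ points, so at most $(J'+3)^3$ of them occur together. Their union $F_Q$ therefore satisfies
$$\Pr(F_Q)\ge c(kv/J)^3\Pr(E_Q).\tag{A11}$$

Fix one longest chain $\Gamma$ of the $k+3$ points. On $F_{Q,\iota}$, the three points can be inserted into a nearly longest chain of the other $k$. This raises the maximal length by at least two, so $\Gamma$ contains at least two of the three. These two points are at most $J'+2$ steps apart on $\Gamma$. In each coordinate, their difference is between one fifth of the side of $Q$ and the whole side.

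A given pair of points arises in this way from at most $3^d$ dyadic boxes, since each side length has at most three possible values. The links of $\Gamma$ have total length at most $2d$. So the distances between pairs at most $J'+2$ steps apart sum to at most $2d(J'+2)^2$. It follows that
$$\sum_Q\mathrm{diam}(Q)1_{F_Q}\le CJ^2.$$
By (A11), the sum in (A10) is at most $CJ^5(kv)^{-3}$. Each of $J$, $\Lambda$, $\Theta$ and $(kv)^{-1}$ is at most a constant times a power of $\log k$ that depends only on $d$. This proves the lemma. ∎

**Lemma A.5:** *Let $\theta$ be admissible and $\delta=|\theta-\mu|_\infty$. Then*
$$\|D_m(\cdot,\theta)-D_m(\cdot,\mu)\|\le\begin{cases}Cm^{-1/d}+C(m^{1/d}\delta)^{1/(2d-1)},&P\in\mathcal B_K,\\ Cm^{-1/d}\psi(m\delta)\log^A(2m),&P\in\mathcal C_K.\end{cases}$$

**Proof:** Fix $s$ and one of the two centres. Let $Y_1,\dots,Y_m$ be the images of the sample under the corresponding map $f$. Choose a longest chain preceding $s$. Call a link *tight* if one of its coordinate increments is at most $2\delta$, and let $W$ be the number of tight links.

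Delete the upper point of each tight link. Changing the centre moves every coordinate of $f$ by at most $\delta$, so the remaining points form a chain at the other centre. All of them except possibly the last still precede $s$. The last can fail only if some $Y_{il}$ is within $2\delta$ of $f(s)_l$, which has probability at most $C\min(1,m\delta)$.

The same argument applies to $L$, and with the two centres exchanged. If $w$ bounds $EW$ in all these cases, then
$$E|R_{s,\theta}-R_{s,\mu}|+E|L_\theta-L_\mu|\le C\big(w+\min(1,m\delta)\big).$$

Each of the $O(m^2)$ signs (A2) changes with probability at most $C\delta$, independently of the points it does not involve. The longest chain of those other points is at most $L_\mu$. By Lemmas A.1(b) and A.3,
$$\Pr(h_{s,\theta}\ne h_{s,\mu},\ L_\mu<cm^{1/d})\le Cm^2\delta e^{-cm^{1/d}}\le C\delta.$$
So (A3) gives
$$E|h_{s,\theta}-h_{s,\mu}|\le Cm^{-1/d}\big(w+\min(1,m\delta)\big)+C\delta.\tag{A12}$$
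As $\delta\le1$, the last term is absorbed by both asserted bounds.

Let $P\in\mathcal B_K$. If $W\ge2dj$, there are $j$ vertex-disjoint links that are tight in the same coordinate. Counting chains of $2j$ points after the transformation to $[0,1]^d$ gives
$$\Pr(W\ge2dj)\le\frac{d\,(C_0m)^{2j}(2\delta)^j}{j!\,((2j)!)^{d-1}}\le d\Big(\frac{Cm^2\delta}{j^{2d-1}}\Big)^j.$$
So we may take $w=C+C(m^2\delta)^{1/(2d-1)}$, which proves the first bound.

Let $P\in\mathcal C_K$. Let $B$ be the intersection of $[0,f(s)]$ with the support of $Y_1$, or the whole support in the case of $L$. This is a box in $[0,2]^d$ on which the density lies between $1/K$ and $2^dK$. Fix $r\in(0,2]$. At most $2d/r$ links are longer than $r$, and none is if $r=2$.

Consider a tight link $(x,Y_i)$ of length at most $r$. Removing $Y_i$ leaves a nearly longest chain of the other $m-1$ points, in which the successor of $x$ lies above $Y_i$. With $g$ computed from those $m-1$ points, all coordinates of $Y_i-x$ therefore lie in $[0,\min(r,g(x))]$, and one of them is at most $2\delta$. Given the other points, the probability that this holds for some $x$ is at most
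$$C\delta\sum_x\min(r,g(x))^{d-1}\le C\delta r^{d-2}\sum_xg(x).$$
Summing over $i$ and applying Lemma A.4,
$$EW\le(2d/r)1\{r<2\}+Cm\delta\,r^{d-2}\log^A(2m).$$
Take $r=2$ if $m\delta\le1$, and $r=(m\delta)^{-1/(d-1)}$ otherwise. Then $w=C\psi(m\delta)\log^A(2m)$ is valid, and (A12) gives the second bound. ∎

The last lemma shows that the term $m/n$ caused by sampling with replacement cannot be removed. Put $\bar m=\min(m,n)$.

**Lemma A.6:** *For $m\ge2$ there is $P\in\mathcal C_K$ with*
$$\|E\,PD_\kappa(\cdot,P)-PD_m(\cdot,P)\|\ge c\min(1,m/n)-C\bar m^{-1/d}.$$

**Proof:** Let $\nu=E\kappa=\sum_{i=0}^{m-1}(1-1/n)^i\ge\bar m/2$, and put $\tau=m/\nu$. Then $\log\tau\ge1-\nu/m\ge c\min(1,m/n)$. We may assume that $\nu$ is large. Occupancy indicators are negatively correlated, so $\mathrm{Var}\,\kappa\le\nu$. By Lemma A.1(a), replacing $E\,PD_\kappa$ with $PD_{\lceil\nu\rceil}$ costs at most $C\nu^{-1/2}$.

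Let $H\ge2$ be a constant to be chosen, and put $N=\lfloor\nu^{1/d}\rfloor$ and $\beta=HN^{1-d}\le1/2$. Let $G$ be a mixture of two uniform laws. One is on $[0,\frac12]^d$ and has weight $1-\beta$. The other is on the $N$ diagonal cubes of side $1/(4N)$ in $[\frac14,\frac12]^d$ and has weight $\beta$.

Put $s=(\frac12,\dots,\frac12)$ and $s'=s/2$. Let $r_x(\cdot)$ be the expected rank, at centre $0$, among $\lceil x\rceil$ draws from $G$. Set $x_0=H^{-d/(d-1)}N^d$ and $x_1=N^d/H$, so that $\beta x_0=x_0^{1/d}$. By (A9), with constants independent of $H$,
$$r_x(s')\asymp x^{1/d}\ \ (x\ge x_0),\qquad r_{x_0}(s)\le C_dx_0^{1/d},\qquad r_x(s)\ge c_dN(Hx/N^d)^{1/d}\ \ (x\ge x_1).$$
Let $\phi(x)=\log(r_x(s)/r_x(s'))$. Fix $H=H(d)$ so large that $\phi(x)\ge\phi(x_0)+1$ for all $x\ge x_1$.

The sequence $x_0\tau^j$ reaches $x_1$ within $1+C/\log\tau$ steps. Hence some $x\in[x_0,x_1]$ satisfies
$$\phi(\tau x)-\phi(x)\ge c\min(1,m/n).\tag{A13}$$
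Put $t=x/\nu\in[c,\frac12]$, and let $G'$ be uniform on $[0,1]^d\setminus[0,\frac12]^d$. Obtain $P$ from $tG+(1-t)G'$ by giving the coordinates independent uniform signs. Then $P\in\mathcal C_K$ and $\mathrm{med}(P)=0$.

Only draws from $G$ can precede $s$ or $s'$. The sequence $r_j$ is nondecreasing, and $r_j/j$ is nonincreasing by the self-bounding property. Hence $|r_j-r_i|\le r_i|j-i|/i$. Averaging over the binomial number of draws from $G$, the expected ranks under $P$ are $r_x(1+O(\nu^{-1/2}))$ at sample size $\lceil\nu\rceil$, and $r_{\tau x}(1+O(\nu^{-1/2}))$ at sample size $m$.

By Lemmas A.1(b) and A.3, at both sample sizes $j$ the numbers $1-PD_j(s,P)$ and $1-PD_j(s',P)$ are at least $c$. The logarithm of their ratio is $\phi(x)$ and $\phi(\tau x)$, respectively, up to $O(\nu^{-1/d})$. By (A13), the asserted difference occurs at $s$ or at $s'$. ∎

**Proof of Theorem 4.3:** *Upper bounds.* Let $m\le n$. By (A8), $\hat\mu$ is admissible except with probability $Ce^{-cn}$, and $E\min(1,|\hat\mu-\mu|_\infty)\le C/\sqrt n$. The bounds of Lemma A.5 are concave in $\delta$. So (A6), (A7) and Lemma A.3 give
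$$\mathcal E_{m,n}(\mathcal B_K)\le Cn^{-1/(2d)}\sqrt{\log(2n)}+\frac mn+C\min\Big\{\frac{m^2}{\sqrt n},\ m^{-1/d}+\Big(\frac{m^{1/d}}{\sqrt n}\Big)^{1/(2d-1)}\Big\}.$$
This tends to zero when $m=o(n)$: use the first entry of the minimum for $m\le n^{1/5}$, and the second otherwise. This proves sufficiency in (i).

For $k=m$, the bound of Lemma A.3 is at most $C\rho_{m,n}\sqrt{\log(2m)}$. Indeed, $\rho_{m,n}\ge\sqrt{m/n}$ for $m\le\sqrt n$, and $\rho_{m,n}\ge n^{-1/(2d)}$ for $m\ge\sqrt n$. Adding the second bound of Lemma A.5 proves the upper bound in (ii).

Since $\rho_{k,n}$ increases with $k$, (A1) now gives, for all $m,n$ and $P\in\mathcal C_K$,
$$E\|PD_m(\cdot,P_n)-E\,PD_\kappa(\cdot,P)\|\le C\rho_{\bar m,n}\log^A(2\bar m).\tag{A14}$$
With Lemma A.1(a), this proves the upper bound in (iii).

*Minimax lower bound.* We show that, for all $m,n$,
$$\mathcal E^{\min}_{m,n}(\mathcal C_K)\ge c\min(1,\rho_{m,n}).\tag{A15}$$
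Let $\delta=c_1\min(n^{-1/2},m^{-1/d})$, with $c_1$ small. Let $Q_u$ be the product of $q_u$, from the proof of Theorem 4.2, and $d-1$ uniform laws on $[-1,1]$. By the two-point bound, it suffices to find two laws in $\mathcal C_K$ with $\chi^2$-divergence at most $2\delta^2$ and with depths $cm^{-1/d}\psi(m\delta)$ apart.

Suppose first that $m\delta\le1$. Use $Q_0$, $Q_\delta$ and $s=(\delta,2,\dots,2)$. Under $Q_\delta$ the depth of $s$ is one. Under $Q_0$ the event $\{R\ge1\}$ has probability $1-(1-\delta)^m\ge m\delta/2$. It depends only on the order statistics of the absolute first coordinates, so it is independent of $L$, which depends only on ranks. By (A9) and Jensen's inequality, $1-PD_m(s,Q_0)\ge cm^{1-1/d}\delta$, as required.

Suppose next that $m\delta>1$. Put $N=\lceil(Hm\delta)^{1/(d-1)}\rceil$. The constant $H$ is chosen large first, and $c_1$ is then chosen small. Thus $N$ is large, while $N/m^{1/d}$ and $N\delta$ are small. For $1\le j\le N$, define
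$$B_j^-=\Big\{t:\ -\tfrac{t_1}{\delta}\in(2j,2j+1),\ \ N|t_l|\in(j-1,j-\tfrac12)\text{ for }l\ge2\Big\},$$
$$B_j^+=\Big\{t:\ \tfrac{t_1}{\delta}\in(2j+1,2j+2),\ \ N|t_l|\in(j-\tfrac12,j)\text{ for }l\ge2\Big\}.$$
Let $G$ be uniform on the union of these sets, and put $\beta=2N/m\le\frac12$. For $u\in\{0,\delta\}$, let $P_u=(1-\beta)Q_u+\beta G$.

Each set has volume $\delta N^{1-d}$, so $\beta G$ has density at most $2^{d-1}H$. Hence $P_u\in\mathcal C_K$, with median $(u,0,\dots,0)$. By convexity, $\chi^2(P_\delta,P_0)\le2\delta^2$.

Let $\xi_j^\pm$ be the length of a longest chain of draws from $G$ in $B_j^\pm$. It is the same at both centres. Each set receives such a draw with probability $1/m$, so
$$E\min(\xi_j^-,\xi_j^+)\ge(1-1/m)(1-2/m)^{m-2}\ge1/10.$$

Take $s=((2N+4)\delta,2,\dots,2)$. All the sets precede $s$ at both centres. At the centre of $P_0$, the sets $B_1^-,B_1^+,B_2^-,\dots$ are in increasing order. At the centre of $P_\delta$, the ranges of the first coordinate of $f$ on $B_j^-$ and $B_j^+$ are exchanged, so these two sets are incomparable. By (A9), draws from $Q_\delta$ add at most $C_d(mN\delta)^{1/d}\le C_dNH^{-1/d}$ to the expected rank. Writing $\bar R_u$ and $\bar L_u$ for expectations under $P_u$,
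$$\bar R_0\ge\sum_jE(\xi_j^-+\xi_j^+),\qquad\bar R_\delta\le\sum_jE\max(\xi_j^-,\xi_j^+)+C_dNH^{-1/d}.$$
For large $H$, this gives $\bar R_0-\bar R_\delta\ge N/20$ and $\bar R_\delta\le3N$.

For both values of $u$, the image of $Q_u$ under $f$ is a product of atomless laws. The draws from $Q_u$ therefore have the same expected longest chain $\ell\asymp m^{1/d}$ in both cases, and $\ell\le\bar L_u\le\ell+2N$. By Lemma A.1(b),
$$PD_m(s,P_\delta)-PD_m(s,P_0)\ge\frac{\bar R_0}{\ell+2N}-\frac{\bar R_\delta}{\ell}-\frac4\ell\ge\frac{N/20-6N^2/\ell}{\ell+2N}-\frac4\ell\ge\frac{cN}{m^{1/d}}.$$
This proves (A15), and hence the lower bound in (ii).

*Lower bounds for the plug-in depth.* By Lemma A.6 and (A14), for $m\ge2$,
$$\mathcal E_{m,n}(\mathcal C_K)\ge c\min(1,m/n)-C\bar m^{-1/d}-C\rho_{\bar m,n}\log^A(2\bar m).\tag{A16}$$
If $m\le\sqrt n$, then $m/n\le\rho_{m,n}$, and (A15) gives the lower bound in (iii). If $\sqrt n<m\le n$, then $m^{-1/d}\le\rho_{m,n}\le C\mathcal E_{m,n}(\mathcal C_K)$. In that case (A16) gives $m/n\le C\mathcal E_{m,n}(\mathcal C_K)\log^A(2m)$, which completes (iii).

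Finally, suppose that $m_n\ge\epsilon n$ along a subsequence, for some $\epsilon>0$. For $d=2$, (A15) keeps the risk away from zero. For $d\ge3$, both negative terms in (A16) tend to zero, so the risk again stays away from zero. Since $\mathcal C_K\subset\mathcal B_K$, this proves necessity in (i) for both classes. ∎
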